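\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Rc{\mathcal{R}}
\def\Sc{\mathcal{S}}
\def\eps{\varepsilon}
\def\dC{\mathsf{d}_{\mathcal{C}}}
\newcommand{\jx}[1]{\langle #1\rangle}

\title{BSDEs with a Non-Convex Constraint on the Gains-Process:\\
Facelift, Sharp Discretization Error and Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

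\begin{document}
\maketitle

\begin{abstract}
We consider Markovian backward stochastic differential equations (BSDEs) whose gains process is constrained by an arbitrary closed set $\Cc$ containing the origin. We construct a facelift operator for such sets and study the scheme which applies it on a time grid of mesh $h$. For every $\delta\in(0,1]$, the output lies below the exact value, and above the exact value for the $\delta$-neighbourhood of $\Cc$ minus $N\sqrt h/\delta$, with $N$ independent of $\Cc$. The scheme therefore converges for every closed set, and it has order $1/4$ when $\Cc$ is star-shaped with respect to a ball. Both estimates are sharp. We then compute the facelift by a min-pooling network, with a finite training procedure and an explicit error. Finally, we show that the ball cannot be shrunk to a point. In the Bachelier model, when at most $14$ out of $15$ assets may be held, there is a piecewise affine payoff whose super-replication price cannot be approximated by any algorithm.
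\end{abstract}

\section{Introduction}

This paper deals with the numerical approximation of constrained BSDEs when the constraint is not convex. The object to be computed is the minimal solution of
\[
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s+K_T-K_t,\qquad t\le T,
\]
subject to
\[
Z_t\in\sigma(t,X_t)^\top\Cc,\qquad dt\otimes d\P\text{-a.e.}
\]
The process $K$ is nondecreasing, $W$ is a Brownian motion, and $X$ is a diffusion with drift $b$ and volatility $\sigma$. The set $\Cc\subset\R^d$ is only assumed to be closed and to contain $0$. In finance, $Y$ is a super-replication price and $\Cc$ is the set of allowed portfolios. Round lots, minimal position sizes and bounds on the number of assets held all give non-convex sets.

For convex sets, the theory rests on duality \cite{CKS98} and on the facelift
\begin{equation}\label{classical}
\varphi\longmapsto\sup_{y\in\R^d}\{\varphi(\cdot+y)-\delta_\Cc(y)\},
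\end{equation}
where $\delta_\Cc$ is the support function of $\Cc$, see \cite{BCS98,BTM05}. Bouchard, Elie and Moreau \cite{BEM18} used these tools to prove that the value function is regular and tends to the facelift of $g$ at time $T$. Kharroubi, Lim and Warin \cite{KLW} turned this into a numerical method. They solve unconstrained BSDEs between the dates of a grid, apply the facelift at each date, and learn it with a neural network. They prove convergence for bounded convex sets, without a rate.

Much less is known for a general closed set. Peng \cite{Peng99} obtained the minimal solution as a monotone limit of penalized BSDEs, and Bender and Kohlmann \cite{BK08} based a Monte Carlo method on his results. Peng and Xu \cite{PX07} showed that the value function is a possibly discontinuous viscosity solution of a variational inequality, and its smallest supersolution. Formula \eqref{classical} is of no help here, since it only sees the convex hull of $\Cc$, and passing to the convex hull changes the solution (Remark \ref{rem-convex}). The mollification arguments which give error bounds for Bellman equations, see e.g. \cite{BJ07}, also fail, because an average of functions which satisfy the constraint need not satisfy it.

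We start from the description of the facelift as a smallest majorant, which is the one used for learning in \cite{KLW}, and we impose the constraint on subgradients only. With this operator, the regularity results of \cite{BEM18} hold for every closed set. Let $v_\Cc$ be the value function, and let $v^\Rc_\Cc$ be the output of the facelift scheme on a grid $\Rc$ of mesh $h$. Our main result is the estimate
\begin{equation}\label{intro-main}
v_{\Cc_\delta}-N\frac{\sqrt h}{\delta}\;\le\;v^\Rc_\Cc\;\le\;v_\Cc,\qquad 0<\delta\le1,
\end{equation}
where $\Cc_\delta$ is the $\delta$-neighbourhood of $\Cc$ and $N$ does not depend on $\Cc$. Neither the set nor the driver has to be convex. Convergence follows for every closed set. If $\Cc$ is star-shaped with respect to a ball of radius $\rho$ around $0$, the uniform error is at most $N\rho^{-1/2}h^{1/4}$.

We prove that \eqref{intro-main} and the exponent $1/4$ are optimal as worst-case bounds, already for a planar Brownian motion. The example has a finely corrugated boundary. The exact solution is raised by the corrugations however fine they are, while the scheme stops detecting them below a scale set by $h$.

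We next make the facelift computable. The smooth networks of \cite{KLW} cannot approximate it under a non-convex constraint. We use a network with a min-pooling output and a monotone training rule which always terminates. For sets that are star-shaped with respect to a ball, this gives an algorithm with a single error bound in place of iterated limits. The size of the network is exponential in $d$.

Our last result shows that some geometric condition is needed by every method. Cardinality constraints are star-shaped with respect to the origin, but not with respect to a ball. For these constraints, approximating the price of one fixed piecewise affine payoff within $1/3$ would solve the halting problem. So there is no numerical method with a guaranteed accuracy in the generality of Peng's theorem.

Section \ref{sec2} contains the assumptions, the facelift and the properties of the value function. In Section \ref{sec3} we prove \eqref{intro-main}, its consequences and its optimality. Section \ref{sec4} treats the network approximation, and Section \ref{sec5} treats cardinality constraints. A standard comparison estimate is proved in the Appendix.

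\section{BSDEs with a closed constraint on the gains-process}\label{sec2}

\subsection{The constrained BSDE}

Fix $T>0$, $L\ge1$ and a $d$-dimensional Brownian motion $W$ with its completed filtration. We work under the following assumptions, which correspond to those of \cite[Section 4.3]{KLW}.

\medskip\noindent\textbf{(H$b,\sigma$)} The matrix $\sigma$ is invertible, $|b|+|\sigma|+|\sigma^{-1}|\le L$, and
\[
|b(t,x)-b(t',x')|+|\sigma(t,x)-\sigma(t',x')|\le L\big(|t-t'|^{1/2}+|x-x'|\big).
\]
\textbf{(H$f,g$)} The function $g$ is $L$-Lipschitz, $|f(t,x,0,0)|+|g(x)|\le L$, and
\[
|f(t,x,y,z)-f(t',x',y',z')|\le L\big(|t-t'|^{1/2}+|x-x'|+|y-y'|+|z-z'|\big).
\]

Let $\Cc\subset\R^d$ be closed with $0\in\Cc$. We write $\dC$ for the distance to $\Cc$, $B_r$ for the closed ball of radius $r$ centred at $0$, $\Cc_\delta=\Cc+B_\delta$ and $\jx x=(1+|x|^2)^{1/2}$. The letter $N$ denotes constants which depend only on $(L,T,d)$ and may change from line to line. They never depend on $\Cc$. We set
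\[
m(t)=(L+1)e^{L(T-t)}-1,\qquad M=m(0),\qquad e(t)=e^{(L+1)(T-t)}.
\]

Let $X^{t,x}$ solve $dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s$ with $X_t=x$. A solution of the constrained BSDE is an adapted, square integrable triple $(Y,Z,K)$ on $[t,T]$, with $K$ c\`adl\`ag, nondecreasing and $K_t=0$, such that
\begin{equation}\label{bsde}
\begin{aligned}
Y_s&=g(X_T^{t,x})+\int_s^Tf(r,X_r^{t,x},Y_r,Z_r)\,dr-\int_s^TZ_r\cdot dW_r+K_T-K_s,\\
Z_s&\in\sigma(s,X^{t,x}_s)^\top\Cc\qquad ds\otimes d\P\text{-a.e.}
\end{aligned}
\end{equation}
One solution is given by $Z=0$ and $Y_s=m(s)$ for $s<T$. By \cite[Theorem 4.2]{Peng99}, there is then a minimal solution $(Y^{t,x},Z^{t,x},K^{t,x})$, and $Y^{t,x}$ is the increasing limit of the solutions of the unconstrained BSDEs with drivers $f+n\,\dC((\sigma^\top)^{-1}z)$. By \cite[Theorem 2.2]{Par98}, these solutions have the form $v_n(s,X_s^{t,x})$, where $v_n$ is continuous, $v_n(T,\cdot)=g$, and $v_n$ is a viscosity solution on $[0,T)\times\R^d$ of
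\begin{equation}\tag{$E_n$}\label{En}
-\partial_tw-\Hc(t,x,w,Dw,D^2w)-n\,\dC(Dw)=0.
\end{equation}
Here
\[
\Hc(t,x,y,p,A)=\tfrac12\mathrm{Tr}\big(\sigma\sigma^\top(t,x)A\big)+b(t,x)\cdot p+f\big(t,x,y,\sigma(t,x)^\top p\big).
\]
Viscosity properties on $[t_0,t_1)\times\R^d$ are understood with $C^2$ test functions and extrema relative to this set, so the time $t_0$ is included. We refer to \cite{CIL} for the theory. Comparison for BSDEs \cite{EKPQ97} gives $|v_n(t,\cdot)|\le m(t)$.

For a bounded Lipschitz function $\psi$ and $t\le s$, let $S_{t,s}\psi(x)$ be the value at time $t$ of the unconstrained BSDE with driver $f$ and terminal condition $\psi(X^{t,x}_s)$ at time $s$. As a function of $(t,x)$ it solves $(E_0)$, and Proposition \ref{prop-app} gives
\begin{equation}\label{LipS}
1+\mathrm{Lip}(S_{t,s}\psi)\le e^{N(s-t)}\big(1+\mathrm{Lip}(\psi)\big).
\end{equation}
Suppose $|\psi|\le m(s)$. Then $|S_{t,s}\psi|\le m(t)$, and for each $x$ there is a random vector $\xi$ such that
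\begin{equation}\label{xi}
\big|S_{t,s}\psi(x)-\E[\psi(x+\xi)]\big|+\big|\E[\xi]\big|+\E[|\xi|^2]\le N(s-t).
\end{equation}
To see this, write $f(\cdot,Y,Z)=f(\cdot,Y,0)+\beta\cdot Z$ with $|\beta|\le L$, and remove the last term by Girsanov's theorem. One takes for $\xi$ the variable $X_s^{t,x}-x$ under the new measure, for which $X^{t,x}$ still has bounded coefficients.

\subsection{The facelift operator}

\begin{Definition}
Let $\Ac_\Cc$ be the set of bounded continuous functions $u:\R^d\to\R$ such that $D\phi(x)\in\Cc$ whenever $\phi\in C^2$ and $u-\phi$ has a local minimum at $x$. The facelift of a bounded Lipschitz function $\varphi$ is
\[
F_\Cc[\varphi]=\inf\{u\in\Ac_\Cc:\ u\ge\varphi\}.
\]
\end{Definition}

The class $\Ac_\Cc$ consists of the bounded continuous viscosity supersolutions of $-\dC(Du)=0$. It contains the constants, and it is invariant under translations and under addition of constants. By \cite[Lemmas 4.2 and 6.1]{CIL}, it contains every bounded continuous function which is an infimum, or a locally uniform limit, of its elements.

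We denote the inf-convolution of $u$ by
\[
I_\eps[u](x)=\inf_{y\in\R^d}\Big\{u(y)+\frac{|x-y|^2}{2\eps}\Big\}.
\]
If $u\in\Ac_\Cc$ is $\ell$-Lipschitz, then $I_\eps[u]$ is $\ell$-Lipschitz, belongs to $\Ac_\Cc$, and satisfies $u-\ell^2\eps/2\le I_\eps[u]\le u$. Part (iii) of the next lemma takes the place of convex duality in this paper. Its proof is the quadratic perturbation argument of proximal analysis, see \cite[Chapter 1]{CLSW}.

\begin{Lemma}\label{lem-fl}
Let $\varphi$ be bounded and $\ell$-Lipschitz.
\begin{enumerate}[(i)]
\item The function $F_\Cc[\varphi]$ is $\ell$-Lipschitz, belongs to $\Ac_\Cc$, and $\varphi\le F_\Cc[\varphi]\le\sup\varphi$. The operator $F_\Cc$ is monotone and commutes with addition of constants.
\item $F_{\Cc_\delta}[\varphi]\uparrow F_\Cc[\varphi]$ locally uniformly as $\delta\downarrow0$.
\item For $u\in\Ac_\Cc$, $x,z\in\R^d$ and $\eps>0$,
\begin{equation}\label{key}
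u(z)+\frac{|x-z|^2}{2\eps}\;\ge\;I_\eps[u](x)+\frac\eps8\,\dC\Big(\frac{x-z}\eps\Big)^2.
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $u\in\Ac_\Cc$ dominates $\varphi$, so does $u(\cdot+y)+\ell|y|$. Hence $F_\Cc[\varphi]$ is $\ell$-Lipschitz, and it belongs to $\Ac_\Cc$ as a continuous infimum. The other assertions follow from the definition.

(ii) The family is monotone and equi-Lipschitz. Its limit lies between $\varphi$ and $F_\Cc[\varphi]$, and belongs to $\bigcap_{\delta>0}\Ac_{\Cc_\delta}=\Ac_\Cc$.

(iii) Let $y$ minimize $u(y)+(|x-y|^2+|z-y|^2)/(2\eps)$. Comparison with the point $z$ shows that the left side of \eqref{key} is at least $I_\eps[u](x)+|z-y|^2/(2\eps)$. Since $u\in\Ac_\Cc$, we have $(x-z)/\eps+2(z-y)/\eps\in\Cc$. Thus $|z-y|\ge\frac\eps2\dC((x-z)/\eps)$.
\end{proof}

\subsection{Related value function}

We define $v=v_\Cc$ by $v(t,x)=Y_t^{t,x}$ for $t<T$, and $v(T,\cdot)=F_\Cc[g]$. Then $v=\sup_nv_n$ on $[0,T)\times\R^d$, and $Y_s^{t,x}=v(s,X_s^{t,x})$ for $s<T$.

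A bounded continuous function $w$ on $[t_0,t_1]\times\R^d$ is called \emph{admissible} (for $\Cc$) if it is a supersolution of $(E_0)$ on $[t_0,t_1)\times\R^d$ and $w(t,\cdot)\in\Ac_\Cc$ for all $t$. Part (i) below extends the regularity theorem of \cite{BEM18} to closed sets. Versions of (ii) and (iii) for semicontinuous envelopes are in \cite{PX07}.

\begin{Proposition}\label{prop-v}
\begin{enumerate}[(i)]
\item For $t,t'\in[0,T]$ and $x,x'\in\R^d$,
\[
|v(t,x)-v(t',x')|\le N\big(|t-t'|^{1/2}+|x-x'|\big).
\]
In particular $Y^{t,x}_{T-}=F_\Cc[g](X_T^{t,x})$ for $t<T$.
\item The function $v$ is admissible. If $w$ is admissible on $[t_0,t_1]\times\R^d$ and $w(t_1,\cdot)\ge v(t_1,\cdot)$, then $w\ge v$ on this set.
\item The subsolution inequality for $(E_0)$ holds at every local maximum of $v-\phi$ in $[0,T)\times\R^d$ at which $D\phi$ is interior to $\Cc$.
\item $v_{\Cc_\delta}\uparrow v_\Cc$ locally uniformly on $[0,T]\times\R^d$ as $\delta\downarrow0$.
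\end{enumerate}
\end{Proposition}

\begin{proof}
\emph{Step 1. Space regularity and minimality.} By Proposition \ref{prop-app}, the functions $v_n$ are $N$-Lipschitz in $x$, and so is $v$. An admissible function is a supersolution of every \eqref{En}. If $w$ is as in (ii), the same proposition gives $v_n\le w$, hence $v\le w$.

\emph{Step 2. The constraint.} For $n\ge k$, $v_n$ is a supersolution of $(E_k)$. The increasing limit $v$ is thus a lower semicontinuous supersolution of every $(E_k)$ on $[0,T)\times\R^d$. Letting $k\to\infty$, we get $D\phi\in\Cc$ at every local minimum of $v-\phi$. Now let $v(t_0,\cdot)-\phi$ have a strict local minimum at $x_0$, with $t_0<T$. The functions $v(t,x)-\phi(x)+j(t-t_0)^2$ have local minima which tend to $(t_0,x_0)$ as $j\to\infty$. Hence $D\phi(x_0)\in\Cc$, and $v(t_0,\cdot)\in\Ac_\Cc$.

\emph{Step 3. Time regularity.} Fix $s\in(0,T]$ and $\eps\in(0,\sqrt T]$. For $t\le s$ put
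\[
w(t,x)=I_\eps[v(s,\cdot)](x)+N_1\eps+\frac{N_2}\eps\big(e^{L(s-t)}-1\big).
\]
Choose $N_1$ so that $w(s,\cdot)\ge v(s,\cdot)$. A test function touching $w$ from below has spatial gradient bounded by $N$ and spatial Hessian at most $I/\eps$. So $w$ is admissible for a large $N_2=N_2(L,T,d)$. Step 1 with $\eps=\sqrt{s-t}$ gives
\[
v(t,\cdot)\le v(s,\cdot)+N\sqrt{s-t}.
\]
In the other direction, comparison and \eqref{xi} give
\[
v_n(t,\cdot)\ge S_{t,s}v_n(s,\cdot)\ge v_n(s,\cdot)-N\sqrt{s-t}.
\]
This proves (i) on $[0,T)$. It also shows that the uniform limit $v(T-,\cdot)$ lies between $g$ and $F_\Cc[g]$. This limit belongs to $\Ac_\Cc$, so it equals $F_\Cc[g]$. We have proved (i) and (ii).

\emph{Step 4. Stability.} By Dini's theorem, $v_n\to v$ locally uniformly on $[0,T)\times\R^d$. The penalty in \eqref{En} vanishes near an interior point of $\Cc$, so (iii) follows from the stability of subsolutions. Finally, the family $(v_{\Cc_\delta})$ is monotone, bounded above by $v_\Cc$, and equicontinuous by (i). Its limit is admissible for $\Cc$ and equals $F_\Cc[g]$ at time $T$. So (iv) follows from (ii).
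\end{proof}

\begin{Remark}\label{rem-convex}
If $\Cc$ is convex, a bounded Lipschitz function $u$ belongs to $\Ac_\Cc$ if and only if $u(x+y)\le u(x)+\delta_\Cc(y)$ for all $x,y$. One implication follows by differentiating this inequality, and the other by mollifying $u$. Hence $F_\Cc$ coincides with \eqref{classical}.

If $\Cc$ is not convex, take $p\notin\Cc$ in its closed convex hull, and $g(x)=\min\{1,(p\cdot x)^+\}$. This function is its own facelift for the hull, but not for $\Cc$. By Proposition \ref{prop-v}(i), the two value functions differ at times close to $T$.
\end{Remark}

\section{Discrete-time approximation of the constraint}\label{sec3}

\subsection{Discretely constrained BSDE}

Let $\Rc=\{0=r_0<\dots<r_\kappa=T\}$ be a grid of mesh $h\le1$. We set $v^\Rc(T,\cdot)=\psi_\kappa=F_\Cc[g]$ and, for $k=\kappa-1,\dots,0$,
\begin{equation}\label{scheme}
v^\Rc(t,\cdot)=S_{t,r_{k+1}}\psi_{k+1}\quad\text{for }t\in[r_k,r_{k+1}),\qquad
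\psi_k=F_\Cc[v^\Rc(r_k,\cdot)].
\end{equation}
We write $v^\Rc_\Cc$ when the set has to be shown. For a convex set, this is the scheme of \cite{KLW}, where our $v^\Rc$ is denoted by $\tilde v^\Rc$. The process $Y^\Rc_s=v^\Rc(s,X_s^{t,x})$ solves an unconstrained BSDE between two dates, with a gains process which we call $Z^\Rc$. Its jumps at the dates are nonpositive.

\begin{Proposition}\label{prop-scheme}
The function $v^\Rc$ is bounded by $M$, $N$-Lipschitz in $x$ and lower semicontinuous. It is a supersolution of $(E_0)$ on $[0,T)\times\R^d$. Moreover
\[
S_{t,T}F_\Cc[g]\le v^\Rc(t,\cdot)\le v(t,\cdot),\qquad v^\Rc(r_k,\cdot)\le\psi_k\le v(r_k,\cdot).
\]
\end{Proposition}

\begin{proof}
The bound $|v^\Rc(t,\cdot)|\le m(t)$ and the Lipschitz bound follow by induction from \eqref{LipS} and Lemma \ref{lem-fl}(i). On each $[r_k,r_{k+1})\times\R^d$, the function is a continuous solution of $(E_0)$, and its left limit at $r_{k+1}$ is $\psi_{k+1}\ge v^\Rc(r_{k+1},\cdot)$. This gives the semicontinuity and the supersolution property. The inequalities follow by backward induction, since $F_\Cc[v(t,\cdot)]=v(t,\cdot)$ and, by Proposition \ref{prop-app}, $S_{t,s}v(s,\cdot)\le v(t,\cdot)$.
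\end{proof}

\subsection{Convergence rate of the discretely constrained BSDE}

For $\rho\in(0,1]$, we say that $\Cc$ is \emph{$\rho$-star-shaped} if
\[
\lambda\Cc+(1-\lambda)B_\rho\subset\Cc\qquad\text{for all }\lambda\in[0,1].
\]
Every closed union of convex sets which contain $B_\rho$ has this property. So does the $\rho$-neighbourhood of a closed set which is star-shaped with respect to $0$.

\begin{Theorem}\label{thm-main}
For every closed set $\Cc$ containing $0$ and every $\delta\in(0,1]$,
\begin{equation}\label{sandwich}
v_{\Cc_\delta}-N\frac{\sqrt h}\delta\;\le\;v_\Cc^\Rc\;\le\;v_\Cc\qquad\text{on }[0,T]\times\R^d.
\end{equation}
In particular $v^\Rc_\Cc\to v_\Cc$ locally uniformly as $h\to0$. If $\Cc$ is $\rho$-star-shaped, then
\begin{equation}\label{rate}
0\le v_\Cc-v^\Rc_\Cc\le N\rho^{-1/2}h^{1/4}\qquad\text{on }[0,T]\times\R^d.
\end{equation}
\end{Theorem}

For \eqref{rate} we need a stability estimate with respect to the set.

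\begin{Lemma}\label{lem-star}
If $\Cc$ is $\rho$-star-shaped, then $v_\Cc\le v_{\Cc_\delta}+N\delta/\rho$ for all $\delta>0$.
\end{Lemma}

\begin{proof}
Put $u=v_{\Cc_\delta}$ and $\lambda=\rho/(\rho+\delta)$. Then $\lambda\Cc_\delta=\lambda\Cc+(1-\lambda)B_\rho\subset\Cc$. So the function
\[
w=\lambda u+(1-\lambda)N_1e(t)
\]
satisfies $w(t,\cdot)\in\Ac_\Cc$. If $N_1\ge L$, then $w(T,\cdot)$ dominates $g$, hence also $F_\Cc[g]$. For $|p|$ at most the Lipschitz constant of $u$, we have
\[
f(t,x,w,\lambda\sigma^\top p)-\lambda f(t,x,u,\sigma^\top p)\le(1-\lambda)\big(N+LN_1e(t)\big).
\]
The other terms of $\Hc$ are linear, and $-e'=(L+1)e$. Thus $w$ is admissible once $N_1\ge N$. Proposition \ref{prop-v}(ii) gives $v_\Cc\le w\le u+N\delta/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
It is enough to prove the first inequality of \eqref{sandwich}. Convergence then follows from Proposition \ref{prop-v}(iv), and \eqref{rate} follows from Lemma \ref{lem-star} with $\delta=\rho^{1/2}h^{1/4}$.

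Write $u=v_{\Cc_\delta}$ and $w=v_\Cc^\Rc$. Put $\eps=N_0\sqrt h/\delta$, where $N_0\ge1$ is fixed in Step 2. The constants in Steps 1 and 2 do not depend on $N_0$. Since $u-w\le2M$, we may assume $\eps\le1$. Note that $h\le\eps^2$. For $\beta>0$ define
\[
\Psi(t,x,s,y)=\frac{|x-y|^2}{2\eps}+\frac{|t-s|^2}{2\eps^3},\qquad
A=\sup\Big\{\frac{u(t,x)-w(s,y)-\Psi(t,x,s,y)}{e(t)}-\beta\jx x\Big\},
\]
where the supremum is over $([0,T]\times\R^d)^2$. We show that $A\le N(\eps+\beta)$ for small $\beta$. Taking $(s,y)=(t,x)$ and letting $\beta\to0$ then gives $u-w\le N\eps$, as required.

\medskip\emph{Step 1. Location of the maximum.} We may assume $A>0$. By semicontinuity, the supremum is attained at a point $(\bar t,\bar x,\bar s,\bar y)$. The function
\begin{equation}\label{Phi}
u(t,x)-w(s,y)-\Psi(t,x,s,y)-e(t)\big(A+\beta\jx x\big)
\end{equation}
has its maximum there, equal to $0$. Set $\bar A=e(\bar t)(A+\beta\jx{\bar x})$, so that $A\le\bar A\le2M$. We compare with the value of \eqref{Phi} at $y=\bar x$, and then at $t=\bar s$. Propositions \ref{prop-scheme} and \ref{prop-v}(i) give
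\[
\frac{|\bar x-\bar y|^2}{2\eps}\le N|\bar x-\bar y|,\qquad
\frac{|\bar t-\bar s|^2}{2\eps^3}\le N|\bar t-\bar s|^{1/2}.
\]
Hence
\begin{equation}\label{loc}
|\bar x-\bar y|\le N\eps,\qquad|\bar t-\bar s|\le N\eps^2.
\end{equation}
Suppose that $\bar t=T$ or $\bar s=T$. Then both times are within $N\eps^2$ of $T$. Since $u(T,\cdot)\le F_\Cc[g]$, we have $u(\bar t,\bar x)\le F_\Cc[g](\bar x)+N\eps$. By Proposition \ref{prop-scheme} and \eqref{xi}, we have $w(\bar s,\bar y)\ge F_\Cc[g](\bar y)-N\eps$. So $A\le N\eps$ in this case. From now on $\bar t,\bar s<T$.

\medskip\emph{Step 2. The slope $p=(\bar x-\bar y)/\eps$ is close to $\Cc$.} The function $w(\bar s,\cdot)$ need not satisfy the constraint, so we use the next date of the grid. Let $\bar s\in[r_k,r_{k+1})$, and put
\[
\psi=\psi_{k+1}\in\Ac_\Cc,\qquad J=w(\bar s,\bar y)+\frac{|\bar x-\bar y|^2}{2\eps}.
\]
We compare the maximum of \eqref{Phi} with its value at $(\bar t,\bar x,r_{k+1},y)$, for arbitrary $y$. As $\psi\ge w(r_{k+1},\cdot)$, we obtain
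\[
I_\eps[\psi](\bar x)\ge J-\frac{|\bar t-r_{k+1}|^2-|\bar t-\bar s|^2}{2\eps^3}\ge J-N\frac h\eps,
\]
where we used \eqref{loc} and $h\le\eps^2$. Next, apply \eqref{xi} to $w(\bar s,\bar y)=S_{\bar s,r_{k+1}}\psi(\bar y)$. Since $|p|\le N$,
\[
\E\Big[\psi(\bar y+\xi)+\frac{|\bar x-\bar y-\xi|^2}{2\eps}\Big]
\le J+Nh-p\cdot\E[\xi]+\frac{\E[|\xi|^2]}{2\eps}\le J+N\frac h\eps.
\]
We now take $x=\bar x$ and $z=\bar y+\xi$ in \eqref{key}, and take expectations. The last two displays give
\[
\frac\eps8\,\E\Big[\dC\Big(p-\frac\xi\eps\Big)^2\Big]\le N\frac h\eps.
\]
As $\dC$ is $1$-Lipschitz and $\E[|\xi|^2]\le Nh$, we get $\dC(p)\le N_1\sqrt h/\eps$ with $N_1=N_1(L,T,d)$. We choose $N_0=\max\{1,2N_1\}$, so that $\dC(p)\le\delta/2$. If $e(0)\beta<\delta/2$, the vector
\[
p'=p+\beta e(\bar t)\,\bar x/\jx{\bar x}
\]
is interior to $\Cc_\delta$.

\medskip\emph{Step 3. The viscosity inequalities.} We apply \cite[Theorem 3.2]{CIL} to \eqref{Phi}, in the variables $(t,x)$ and $(s,y)$ of the locally compact set $[0,T)\times\R^d$. It provides a limiting superjet of $u$ at $(\bar t,\bar x)$ and a limiting subjet of $w$ at $(\bar s,\bar y)$. With $a=(\bar t-\bar s)/\eps^3$, their first order parts are $(a-(L+1)\bar A,\,p')$ and $(a,p)$. Taking the parameter of that theorem small enough, we may assume that the spatial blocks $A_1,A_2$ of their matrices satisfy \eqref{matrix} with $\lambda=1/\eps$ and $\beta'=N\beta$.

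By Step 2 and Proposition \ref{prop-v}(iii), the subsolution inequality for $(E_0)$ holds for the first jet. The supersolution inequality holds for the second. We subtract them and use \eqref{structure} and \eqref{loc}:
\[
(L+1)\bar A\le N(\eps+\beta)+L\,|u(\bar t,\bar x)-w(\bar s,\bar y)|.
\]
The last difference equals $\Psi(\bar t,\bar x,\bar s,\bar y)+\bar A$, which lies in $[0,N\eps+\bar A]$. Hence $A\le\bar A\le N(\eps+\beta)$.
\end{proof}

\begin{Corollary}\label{cor-YZ}
If $\Cc$ is $\rho$-star-shaped, then for all $(t,x)\in[0,T)\times\R^d$,
\[
\Big\|\sup_{t\le s<T}|Y_s^{t,x}-Y^\Rc_s|\Big\|_{L^\infty}+\E\int_t^T|Z_s^{t,x}-Z_s^\Rc|^2ds\le N\rho^{-1/2}h^{1/4}.
\]
\end{Corollary}

\begin{proof}
We drop the indices $t,x$ and put $\Delta=\sup(v-v^\Rc)\le2M$. Since $|Y|\le M$, equation \eqref{bsde} and It\^o's formula for $Y^2$ give $\E[K_T]\le N$. The process $Y-Y^\Rc$ takes values in $[0,\Delta]$ on $[t,T)$ and vanishes at $T-$. In It\^o's formula for its square, the jumps of $Y^\Rc$ have a favourable sign. Therefore
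\[
\E\int_t^T|Z_s-Z^\Rc_s|^2ds\le2L\Delta\,\E\int_t^T\big(\Delta+|Z_s-Z_s^\Rc|\big)ds+2\Delta\,\E[K_T].
\]
By Young's inequality, the left side is at most $N\Delta$. We conclude with \eqref{rate}.
\end{proof}

\subsection{Optimality of the estimates}

In this subsection $d=2$, $T=1$, $b=0$, $\sigma=I$, and $\Rc$ is the uniform grid of mesh $h$.

\begin{Theorem}\label{thm-lower}
There are absolute constants $L,c_0,c_1>0$ with the following property. Whenever $\sqrt h\le\delta\le c_0h^{1/4}$, there exist $f=f(x)$ and $g$ satisfying \textup{\textbf{(H$f,g$)}}, and a closed set $B_1\subset\Cc\subset B_7$, such that
\[
v_{\Cc_\delta}(0,0)-v_\Cc^\Rc(0,0)\ge c_1\frac{\sqrt h}\delta.
\]
For $\delta=c_0h^{1/4}$, the set $\Cc$ is $\frac12$-star-shaped.
\end{Theorem}

The data depend on $h$, within a class on which the constants of Theorem \ref{thm-main} are fixed. Since $v_\Cc\ge v_{\Cc_\delta}$, the worst-case error over $\frac12$-star-shaped sets has exact order $h^{1/4}$. The choice $\delta=\sqrt h$ shows that the worst-case error over closed sets between $B_1$ and $B_7$ does not tend to zero. The barrier in Step 2 below is an oscillating test function in the spirit of Evans \cite{Ev89}.

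\begin{proof}
Let $0<\omega\le8\alpha$ and $\alpha\le\alpha_0$, where $\alpha_0$ is a small absolute constant. All constants in this proof are absolute. We take
\[
\Cc=\Big\{p\in B_7:\ p_1\le1+\alpha\Big(\frac34+\frac12\cos\frac{p_2}\omega\Big)\Big\}.
\]
Fix a smooth function $G$ on $\R$, bounded together with its derivatives, such that $0\le G'\le1$ and $G'=1$ on $[-1,1]$. We use the time variable $\tau=1-t$ and set
\[
a(\tau,x_1)=3+\int_0^{x_1/\sqrt{1+\tau}}e^{-z^2/2}dz,\qquad
\gamma=a\,e^{-\tau/(2\alpha^2)}\cos\frac{x_2}\alpha,\qquad U=G(x_1)+\alpha\gamma.
\]
Both $a$ and $\gamma$ solve the heat equation. With $a'=\partial_1a$, we have $0\le a'\le1\le a\le5$. We take $f=-G''(x_1)/2$ and $g=U(0,\cdot)$. Then $\partial_\tau U=\frac12\Delta U+f$, so $U(\tau,\cdot)=S_{1-\tau,1}g$. We record that
\[
\partial_1U=G'+\alpha\frac{a'}a\gamma,\qquad\frac{a'}a\gamma\le\min\{\gamma^+,e^{-\tau/(2\alpha^2)}\},\qquad
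|\partial_2U|\le5,\qquad|\partial_{12}U|\le1,\qquad\partial_{22}U=-\frac\gamma\alpha.
\]

\emph{Step 1. The scheme stays close to $U$.} Fix a smooth nonnegative function $\chi$ on $\R$ with $\chi(\gamma)=1/\gamma$ for $\gamma\ge1/8$. For fixed $\tau$, put $q=\partial_2U/\omega$ and
\[
w=\min_{j\in\Z}w_j,\qquad w_j=U+\tfrac12\alpha\omega^2\chi(\gamma)(q-2\pi j)^2.
\]
Then $U\le w\le U+N\alpha\omega^2$. We claim that $w\in\Ac_\Cc$. A test function touching $w$ from below at $x$ also touches some $w_j$ with $|q(x)-2\pi j|\le\pi$. Its gradient is thus $p=Dw_j(x)$. Using $\partial_2q=-\gamma/(\alpha\omega)$, we find
\[
p_1=G'+\alpha\frac{a'}a\gamma+O(\alpha\omega),\qquad
\frac{p_2}\omega=q-\gamma\chi(\gamma)(q-2\pi j)+O(\omega).
\]
For small $\alpha_0$ we have $|p|\le7$. If $\gamma\le1/8$, then $p_1\le1+\alpha/4$, so $p\in\Cc$. If $\gamma>1/8$, then $p_2/\omega=2\pi j+O(\omega)$. In that case $\cos(p_2/\omega)\ge3/4$ and $p_1\le1+9\alpha/8$, so again $p\in\Cc$. The claim follows.

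Thus $F_\Cc[U(\tau,\cdot)]\le U(\tau,\cdot)+N\alpha\omega^2$ for all $\tau$. If $\tau\ge3\alpha^2$, then $\partial_1U\le1+\alpha/4$, and $U(\tau,\cdot)$ is its own facelift. At most $1+3\alpha^2/h$ dates have $\tau<3\alpha^2$. Here both $S$ and $F_\Cc$ are monotone and commute with constants. Hence
\begin{equation}\label{up}
v^\Rc_\Cc(0,0)\le U(1,0)+N\alpha\omega^2\big(1+\alpha^2/h\big).
\end{equation}

\emph{Step 2. The exact solution moves away from $U$.} Put $\delta=\omega/400$ and $u(\tau,x)=v_{\Cc_\delta}(1-\tau,x)$, so that $u\ge U$. Since $\delta(1+\alpha/(2\omega))\le\alpha/40$, every $p\in\Cc_\delta$ satisfies
\begin{equation}\label{Cdelta}
p_1\le1+\alpha\Big(\frac34+\frac1{40}+\frac12\cos\frac{p_2}\omega\Big).
\end{equation}
Fix $j\in\Z$, and write $s=\tau/\alpha^2$ and $y=x_2/\alpha-2\pi j$. Consider the box
\[
Q=\{0\le s\le1/100,\ |x_1|\le1/10,\ |y|\le1/10\}.
\]
With $\nu=1/200$ and $\mu=1/40$, define on $Q$
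\[
V=U+\alpha\nu\,(s-100s^2-x_1^2-y^2),\qquad q=\frac{\partial_2V}\omega,\qquad
\phi=V-\mu\alpha\omega^2(1+\cos q).
\]
On $\partial Q$ we have $\phi\le U\le u$. On $Q$ we have $a'\gamma/a\ge0.98$ and $\tilde\gamma:=\gamma+2\nu\in[2,4]$. Moreover
\[
\partial_2q=-\frac{\tilde\gamma}{\alpha\omega},\qquad|\partial_1q|+|\partial_{11}q|\le\frac N\omega,\qquad|\partial_\tau q|+|\partial_{22}q|\le\frac N{\alpha^2\omega}.
\]
Since $\omega\le8\alpha$, it follows for small $\alpha_0$ that
\begin{gather}
\partial_1\phi\ge1+0.95\,\alpha,\qquad\frac{\partial_2\phi}\omega=q-\mu\tilde\gamma\sin q,\label{grad}\\
\partial_\tau\phi-\tfrac12\Delta\phi-f\le\frac1\alpha\Big(2\nu-\frac12\mu\tilde\gamma^2\cos q\Big)+N.\label{heat}
\end{gather}
Suppose that $u-\phi$ has a negative minimum on $Q$. It is attained in the interior. By Proposition \ref{prop-v}(ii), at that point $D\phi\in\Cc_\delta$ and the left side of \eqref{heat} is nonnegative. From \eqref{Cdelta} and \eqref{grad} we get $\cos(q-\mu\tilde\gamma\sin q)\ge0.35$, hence $\cos q\ge1/4$. The right side of \eqref{heat} is then at most $(\frac1{100}-\frac1{80})/\alpha+N$, which is negative for small $\alpha_0$. This contradiction shows that $u\ge\phi$ on $Q$.

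At $\tau_0=\alpha^2/200$ we deduce that $u-U\ge\alpha\nu/800-2\mu\alpha\omega^2\ge\alpha\nu/1600$ on the set
\[
\{|x_1|\le1/40,\ \mathrm{dist}(x_2/\alpha,2\pi\Z)\le1/40\}.
\]
The probability that $W_{1-\tau_0}$ lies in this set is bounded below by a positive absolute constant. As $u$ is a supersolution of the equation solved by $U$, and $u\ge U$ everywhere,
\begin{equation}\label{low}
v_{\Cc_\delta}(0,0)-U(1,0)\ge\E\big[(u-U)(\tau_0,W_{1-\tau_0})\big]\ge c\,\alpha
\end{equation}
for an absolute $c>0$.

\emph{Step 3. Choice of the parameters.} Given $\delta\ge\sqrt h$, take $\omega=400\delta$ and $\alpha=c_2\sqrt h/\delta$, with $c_2\le\alpha_0$. The condition $\omega\le8\alpha$ means $\delta\le c_0h^{1/4}$, where $c_0=(c_2/50)^{1/2}$. Under this condition, $\omega^2(1+\alpha^2/h)\le(64+400^2)c_2^2$. For small $c_2$, \eqref{up} and \eqref{low} give
\[
v_{\Cc_\delta}(0,0)-v_\Cc^\Rc(0,0)\ge c\alpha/2.
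\]

If $\delta=c_0h^{1/4}$, then $\omega=8\alpha$ and $\Cc=\{p\in B_7:p_1-\zeta(p_2)\le1\}$, where $\zeta$ is nonnegative and $\frac1{16}$-Lipschitz. Let $p\in\Cc$ and $p'\in\lambda p+(1-\lambda)B_{1/2}$. Then $p'\in B_7$, $|p_2'-p_2|\le\frac{15}2(1-\lambda)$, and
\[
p_1'-\zeta(p_2')\le\lambda\big(1+\zeta(p_2)\big)+\tfrac12(1-\lambda)-\zeta(p_2)+\tfrac{15}{32}(1-\lambda)\le1.
\]
So $\Cc$ is $\frac12$-star-shaped.
\end{proof}

\section{Neural network approximation of the discretely constrained BSDE}\label{sec4}

\subsection{Min-pooling networks and approximation of the facelift}

In \cite{KLW} the facelift is approximated by smooth networks with gradients close to $\Cc$. This is impossible for general sets. Take $\Cc=\{p\in[-1,1]^2:p_1p_2=0\}$ and $\varphi(x)=\min_i(1-|x_i|)^+$, which belongs to $\Ac_\Cc$. For $p=(\frac13,\frac13)$, the function $\varphi(x)-p\cdot x$ has a strict local maximum at $0$. So every $C^1$ function close enough to $\varphi$ has gradient $p$ somewhere, while $\dC(p)=\frac13$. Imposing the constraint almost everywhere on a ReLU network does not work either. For $\Cc=\{-1,0,1\}$, the function $(1-|x|)^+$ passes this test but is not in $\Ac_\Cc$.

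We need an architecture which has concave kinks and no convex ones. We use minima of quadratic functions, as in the max-plus methods of deterministic control \cite{FM00}. For $\eps>0$ let $\Gc=\eps^4\Z^d\cap B_{3/\eps}$, and for $\theta\in\R^\Gc$ let
\[
NN^\theta(x)=\min_{z\in\Gc}q_z(x),\qquad q_z(x)=\theta_z+\frac{|x-z|^2}{2\eps}.
\]
Up to the fixed term $|x|^2/(2\eps)$, this is an affine layer followed by min-pooling. Only the biases $\theta_z$ are trained. We raise a neuron whenever it nearly attains the minimum with a forbidden gradient.

\begin{Algorithm}\label{algo}
The input is an $\ell$-Lipschitz function $\varphi$ with $|\varphi|\le\mu$, where $1\le\mu\le M$.
\begin{enumerate}
\item For each $z\in\Gc$, choose $\theta_z$ with $|\theta_z-\varphi(z)|\le\eps$.
\item As long as there are $x\in\Gc\cap B_{2/\eps}$ and $z\in\Gc$ such that
\[
q_z(x)\le NN^\theta(x)+\eps^3\qquad\text{and}\qquad\dC\big(Dq_z(x)\big)>5\eps,
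\]
pick such a pair and replace $\theta_z$ by $\theta_z+\eps^3$.
\item Return $\hat F[\varphi](x)=\min\big\{\mu,\ NN^\theta(x)+(1+\ell^2)\eps+3\mu\eps\jx x\big\}$.
\end{enumerate}
\end{Algorithm}

\begin{Proposition}\label{prop-nn}
There are $\eps_0,N_1>0$, depending only on $(\ell,M,d)$, such that for $\eps\le\eps_0$ the algorithm stops after at most $(2M+2)\eps^{-3}\#\Gc$ updates. Its output belongs to $\Ac_{\Cc_{N_1\eps}}$ and satisfies
\[
F_{\Cc_{N_1\eps}}[\varphi](x)\le\hat F[\varphi](x)\le F_\Cc[\varphi](x)+N_1\eps\jx x,\qquad x\in\R^d.
\]
In particular $\hat F[\varphi]\to F_\Cc[\varphi]$ locally uniformly as $\eps\to0$, for every closed set $\Cc$ containing $0$.
\end{Proposition}

\begin{proof}
In this proof the constants may depend on $\ell$.

\emph{Step 1. The biases stay below $u=F_\Cc[\varphi]+\eps$.} Initially $\theta\le u$ on $\Gc$. Suppose this holds at some stage, and let $|x|\le2/\eps$. The infimum defining $I_\eps[u](x)$ is attained within $2\ell\eps$ of $x$, and a point of $\Gc$ lies within $\sqrt d\,\eps^4$ of the minimizer. For small $\eps_0$ we get
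\begin{equation}\label{nn-up}
NN^\theta(x)\le I_\eps[u](x)+\eps^3\le u(x)+\eps^3.
\end{equation}
If $(x,z)$ triggers an update, then \eqref{nn-up} and \eqref{key} give
\[
q_z(x)\le I_\eps[u](x)+2\eps^3\le u(z)+\frac{|x-z|^2}{2\eps}-\frac{25}8\eps^3+2\eps^3.
\]
Hence $\theta_z+\eps^3\le u(z)$, and the bound is preserved. In particular $|\theta_z|\le M+1$ at all stages, which bounds the number of updates.

\emph{Step 2. Bounds on the output.} Since $\theta\ge\varphi-\eps$ on $\Gc$, we have
\[
NN^\theta\ge I_\eps[\varphi]-\eps\ge\varphi-(1+\ell^2)\eps\qquad\text{on }\R^d.
\]
So $\hat F[\varphi]\ge\varphi$, and $\hat F[\varphi](x)=\mu$ for $|x|\ge1/\eps$. The upper bound follows from \eqref{nn-up} for $|x|\le1/\eps$, and from $\mu\le F_\Cc[\varphi](x)+2\mu\eps\jx x$ for the other $x$.

\emph{Step 3. The constraint.} Let $\phi$ touch $\hat F[\varphi]$ from below at $x$. If $\hat F[\varphi](x)=\mu$, then $D\phi(x)=0$. Otherwise $|x|<1/\eps$ and
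\[
D\phi(x)=Dq_z(x)+3\mu\eps\,x/\jx x
\]
for some $z$ with $q_z(x)=NN^\theta(x)$. Take $x'\in\Gc$ with $|x-x'|\le\sqrt d\,\eps^4$, and $z'$ with $q_{z'}(x')=NN^\theta(x')$. As the biases are bounded, $|x-z|+|x'-z'|\le N\sqrt\eps$. The function $q_z-q_{z'}$ is affine with gradient $(z'-z)/\eps$, and it is nonpositive at $x$. So its value at $x'$ is at most $N\eps^{7/2}\le\eps^3$. Since the algorithm has stopped, $\dC(Dq_z(x'))\le5\eps$. Therefore $\dC(D\phi(x))\le(6+3M)\eps$.

Thus $\hat F[\varphi]$ is a majorant of $\varphi$ in $\Ac_{\Cc_{N_1\eps}}$, which gives the lower bound. The convergence follows from Lemma \ref{lem-fl}(ii).
\end{proof}

\subsection{The approximation scheme and its convergence}

We now assume $\Cc\subset B_L$. This is no restriction, up to enlarging $L$. Indeed, by Proposition \ref{prop-v}(ii), $v_\Cc$ does not change when $\Cc$ is intersected with a ball whose radius exceeds the Lipschitz constant of $v_\Cc$. We define
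\[
\hat\psi_\kappa=\hat F[g],\qquad\hat\psi_k=\hat F\big[S_{r_k,r_{k+1}}\hat\psi_{k+1}\big],\qquad k=\kappa-1,\dots,0.
\]
At the date $r_k$ we use $\mu=m(r_k)$ and $\ell=(L+2)e^{NT}$, with $N$ as in \eqref{LipS}. These choices are legitimate when $N_1\eps\le1$, because each output is then piecewise smooth with gradient in $B_{L+1}$. The scheme only needs the values of unconstrained Lipschitz BSDEs at finitely many points, up to an error $\eps$.

\begin{Theorem}\label{thm-nn}
Let $\Cc\subset B_L$ be $\rho$-star-shaped. There is $\eps_0=\eps_0(L,T,d)>0$ such that, for $\eps\le\eps_0$, $0\le k\le\kappa$ and $x\in\R^d$,
\[
|\hat\psi_k(x)-v(r_k,x)|\le N\Big(\frac{h^{1/4}}{\sqrt\rho}+\frac{\kappa^2\eps}\rho\jx x\Big).
\]
\end{Theorem}

\begin{proof}
By Proposition \ref{prop-nn} and induction, $\hat\psi_k$ dominates the function $\psi_k$ of \eqref{scheme} for the set $\Cc_{N_1\eps}$. Theorem \ref{thm-main} and Lemma \ref{lem-star} give
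\[
\hat\psi_k\ge v(r_k,\cdot)-N\frac{\eps+\delta}\rho-N\frac{\sqrt h}\delta.
\]
Taking $\delta=\rho^{1/2}h^{1/4}$ yields the lower bound.

For the upper bound we prove by backward induction that $\hat\psi_k\le v(r_k,\cdot)+a_k\jx\cdot+c_k$. This holds for $k=\kappa$ with $a_\kappa=N_1\eps$ and $c_\kappa=0$. Assume it for $k+1$, and put $\varphi=S_{r_k,r_{k+1}}\hat\psi_{k+1}$. We linearize the difference between $\varphi$ and $S_{r_k,r_{k+1}}v(r_{k+1},\cdot)\le v(r_k,\cdot)$, and apply It\^o's formula to the function $\jx\cdot$ under the resulting measure. This gives
\[
\varphi\le v(r_k,\cdot)+a\jx\cdot+c,\qquad(a,c)=e^{N(r_{k+1}-r_k)}(a_{k+1},c_{k+1}).
\]
The function $w=\min\{M,v(r_k,\cdot)+a\jx\cdot+c\}$ dominates $\varphi$ and belongs to $\Ac_{\Cc_a}$. With $\lambda=\rho/(\rho+a)$, the function $\lambda w+(1-\lambda)M$ dominates $w$ and belongs to $\Ac_\Cc$. Hence $F_\Cc[\varphi]\le w+2Ma/\rho$. By Proposition \ref{prop-nn} we may take $a_k=a+N_1\eps$ and $c_k=c+2Ma/\rho$. These recursions give $a_k\le N\kappa\eps$ and $c_k\le N\kappa^2\eps/\rho$.
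\end{proof}

\section{Cardinality constraints}\label{sec5}

We consider the Bachelier model, that is $T=1$, $b=0$, $\sigma=I$ and $f=0$. The investor may take bounded long or short positions in at most $k$ assets at a time:
\[
\Sc=\{p\in\R^d:\ \text{at most $k$ coordinates of $p$ are nonzero}\},\qquad\Cc=\Sc\cap[-1,1]^d.
\]
We call a function \emph{rational piecewise affine} if it is built from finitely many affine functions with rational coefficients by taking maxima, minima and rational linear combinations. For rational $\rho\in(0,1]$, the set $\Cc_\rho$ is $\rho$-star-shaped. So for a bounded payoff of this kind, Theorem \ref{thm-nn} computes $v_{\Cc_\rho}(0,x)$ to any accuracy from finitely many approximate Gaussian integrals. For $\rho=0$ we have the following result.

\begin{Theorem}\label{thm-undec}
Let $14\le k<d$. There is a rational piecewise affine payoff $g:\R^d\to[0,1]$ such that no algorithm returns, for every input $x\in\Z^d$, a rational number within $1/3$ of $v_\Cc(0,x)$.
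\end{Theorem}

The simulation of machines by piecewise affine maps is classical, see \cite{KCG94}. Two further points are needed here. The constraint does not depend on the state, so the payoff alone has to enforce the dynamics. The simulation must also tolerate an error of fixed size at every step. We use the following lemma, which is a special case of the weak decrease criterion of \cite[Chapter 4]{CLSW}. The canonical basis of $\R^d$ is denoted by $(e_i)$.

\begin{Lemma}\label{lem-push}
Let $u\in\Ac_\Sc$ be Lipschitz, and let $s\in\{-1,0,1\}^d$ have $k+1$ nonzero entries. For each $x$ there is $y\in x+\mathrm{conv}\{s_ie_i:s_i\ne0\}$ with $u(y)\le u(x)$.
\end{Lemma}

\begin{proof}
Let $z$ minimize $I_\eps[u](z)-\eps\,s\cdot(z-x)$ on the simplex $x+\mathrm{conv}\{0,s_1e_1,\dots,s_de_d\}$. Let $z'$ attain the infimum defining $I_\eps[u](z)$. Then $(z-z')/\eps\in\Sc$, so $z_i=z_i'$ for some $i$ with $s_i\ne0$. Consequently
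\[
I_\eps[u](z+\tau s_ie_i)\le I_\eps[u](z)+\frac{\tau^2}{2\eps}.
\]
A small move in the direction $s_ie_i$ would lower the minimized function, so it must leave the simplex. Hence $s\cdot(z-x)=1$ and $I_\eps[u](z)\le I_\eps[u](x)+\eps$. We let $\eps\to0$ along a subsequence for which $z$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-undec}]
Until Step 5 we take $d=15$ and $k=14$. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the $\ell^1$ norm. Inequalities between vectors, and sums of a vector and a number, are understood coordinatewise.

\medskip\emph{Step 1. Coding a machine.} A configuration of a two-counter machine is a triple $c=(q,a_1,a_2)$, with a state $q\in\{1,\dots,Q\}$ and integers $a_1,a_2\ge1$ (we shift the counters by one). Its type is $\iota=(q,j_1,j_2)$, where $j_i=0$ if $a_i=1$ and $j_i=1$ otherwise. The machine halts when $q=Q$. Otherwise the type determines the next state and the increments of the counters, which lie in $\{-1,0,1\}$ and keep the counters positive. By Minsky's theorem \cite[Chapter 14]{Min67}, we can fix a machine with $Q\ge2$ such that the set of integers $a$ for which the run from $c_0=(1,a,1)$ halts is not recursive.

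Put
\[
E(c)=(1,\,a_1,\,a_2,\,q,\,1+a_1+a_2+q),\qquad\varsigma=(1,1,1,1,-1),\qquad R=Q+2.
\]
Then $\varsigma\cdot E(c)=0$. If $c'$ follows $c$, then $R\,E(c')>E(c)$, and $\Delta_\iota=E(c')-E(c)$ depends only on the type $\iota$ of $c$. For halting types we set $\Delta_\iota=(-1,0,0,0,0)$. Let $\lambda_0(w,y)=y-w$ and $\lambda_1(w,y)=2w-y$. For $z\in\R^5$ define
\begin{align*}
\pi_\iota(z)&=\max\{|z_4-qz_1|,\ \lambda_{j_1}(z_1,z_2),\ \lambda_{j_2}(z_1,z_3)\},\\
\Theta(z)&=R\Big(z+\sum_\iota\big(\min\{z_1,\ \tfrac32z_1-2\pi_\iota(z)\}\big)^+\Delta_\iota\Big).
\end{align*}
We say that $z$ \emph{codes} $c$ if $z_1>0$ and $\|z-z_1E(c)\|\le z_1/4$. In that case $\pi_\iota(z)\le z_1/4$ for the type $\iota$ of $c$, and $\pi_{\iota'}(z)\ge3z_1/4$ for every other type $\iota'$. Therefore
\begin{equation}\label{Theta}
\Theta(z)=R(z+z_1\Delta_\iota).
\end{equation}

\emph{Step 2. The payoff.} For $z,z',z''\in\R^5$ let
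\[
G(z,z',z'')=\max\Big\{|\varsigma\cdot z|,\ |\varsigma\cdot z'|,\ \|z'-\Theta(z)\|,\ \max_i(z_i-z'_i),\ \max_i\big(z''_i-\Theta_i(z')\big)\Big\}.
\]
We split $x\in\R^{15}$ into blocks $x^0,x^1,x^2\in\R^5$, with indices read modulo $3$, and put
\[
G_n(x)=G(x^n,x^{n+1},x^{n+2}),\qquad\varphi=\min\{1,G_0,G_1,G_2\}.
\]
The function $\varphi$ is rational piecewise affine, with values in $[0,1]$. Fix an integer $\ell$ such that $\Theta$ and $\varphi$ are $\ell$-Lipschitz for $\|\cdot\|$, and let $\ell'=2\ell+4$. For an input $a$, set
\[
w_0=5\ell'(a+Q+3),\qquad\zeta_0=w_0E(c_0),\qquad\zeta_{n+1}=\Theta(\zeta_n),\qquad x_a=(\zeta_0,\zeta_1,\zeta_2).
\]
The point $x_a$ lies in $\Z^{15}$ and is computable from $a$. We show that $F_\Sc[\varphi](x_a)$ equals $0$ if the run $(c_n)$ is infinite, and $1$ if it halts.

\medskip\emph{Step 3. Infinite runs.} By \eqref{Theta}, $\zeta_n=R^nw_0E(c_n)$, so each coordinate of $\zeta_n$ increases strictly to infinity. For $n\ge1$ let $P_n$ be the point whose blocks $n-1$, $n$, $n+1$ are $\zeta_{n-1}$, $\zeta_n$, $\zeta_{n+1}$. In particular $P_1=x_a$.

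We go from $P_n$ to $P_{n+1}$ by raising the five coordinates of block $n+2$, one at a time, from those of $\zeta_{n-1}$ to those of $\zeta_{n+2}$. We extend each of these five segments backwards into a half-line. On these half-lines $x^n=\zeta_n$, $x^{n+1}=\zeta_{n+1}$ and $x^{n+2}\le\zeta_{n+2}$, so $G_n=0$.

Let $\Gamma$ be the union of all the half-lines. It is closed, since only finitely many of them meet a given bounded set. The end point of each half-line is a relative interior point of the next one. So every point of $\Gamma$ is the midpoint of a nontrivial segment of $\Gamma$ parallel to a coordinate axis.

The function $u=\min\{1,\ell\,\mathrm{dist}(\cdot,\Gamma)\}$ dominates $\varphi$ and vanishes at $x_a$. Given $x$, consider a nearest point of $\Gamma$, and the direction $e_i$ of a segment centred there. Then $u(x+\tau e_i)\le u(x)$ for small $|\tau|$. So every $\phi$ touching $u$ from below at $x$ has $\partial_i\phi(x)=0$. Thus $u\in\Ac_\Sc$ and $F_\Sc[\varphi](x_a)=0$.

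\medskip\emph{Step 4. Halting runs.} Put $u=F_\Sc[\varphi]$ and suppose that $u(x_a)<1$. We show that the run is infinite. We first construct points $P_0=x_a,P_1,\dots$ whose blocks $\xi_n=(P_n)^n$ satisfy
\begin{equation}\label{pseudo}
u(P_n)<1,\qquad G_n(P_n)<1,\qquad\|\xi_{n+1}-\Theta(\xi_n)\|\le\ell'.
\end{equation}
We have $G_0(x_a)=0$. By cyclic symmetry, it is enough to explain how to get $P_1$ from an arbitrary point $P_0=(z,z',z'')$ with $u(P_0)<1$ and $G_0(P_0)<1$.

We apply Lemma \ref{lem-push} repeatedly, starting from $P_0$, with the signs $\varsigma$ on block $0$ and the signs $+1$ on blocks $1$ and $2$. We obtain a sequence of points at which $\varphi\le u<1$. Each coordinate is monotone along this sequence and each step has length $1$ for $\|\cdot\|_1$. So the sequence is unbounded.

Let $y$ be a term of the sequence with $\min\{G_0(y),G_2(y)\}<1$. In both cases the definition of $G$ gives
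\[
\varsigma\cdot y^0<1,\qquad y^1<\Theta(y^0)+1,\qquad y^2<\max\{\Theta(y^1),y^0\}+1.
\]
By monotonicity, $\|y^0-z\|_1=\varsigma\cdot(y^0-z)<2$. Hence
\begin{equation}\label{pinned}
z'\le y^1<\Theta(z)+2\ell+1<z'+2\ell+2.
\end{equation}
Since also $y^2\ge z''$, all such terms lie in a bounded set. Let $P_1$ be the first term with $\min\{G_0,G_2\}\ge1$. As $\varphi(P_1)<1$, we have $G_1(P_1)<1$. The preceding term satisfies \eqref{pinned}, so $\|(P_1)^1-z'\|\le2\ell+3$. Therefore $\|(P_1)^1-\Theta(z)\|\le\ell'$, and \eqref{pseudo} is proved.

We claim that $\xi_n$ codes $c_n$ whenever $c_n$ is defined. Let $w_n$ be the first coordinate of $\xi_n$, and let $\eta_n=\xi_n-w_nE(c_n)$, so that $\eta_0=0$. Suppose the claim holds at all steps $j<n$. By \eqref{Theta} and \eqref{pseudo},
\[
|w_{j+1}-Rw_j|\le\ell',\qquad\|\eta_{j+1}-R\eta_j\|\le\ell'\big(1+\|E(c_{j+1})\|\big),\qquad j<n.
\]
We have $R\ge3$ and $\|E(c_j)\|\le a+Q+2+2j$. Hence
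\[
R^{-n}w_n\ge w_0-\ell'\ge4\ell'(a+Q+3),\qquad
R^{-n}\|\eta_n\|\le\ell'\sum_{j\ge1}\frac{a+Q+3+2j}{3^j}\le\ell'(a+Q+3).
\]
This proves the claim, and also that $w_n>2$.

If $c_n$ were a halting configuration, \eqref{Theta} would give $\Theta_1(\xi_n)=0$. But $G_n(P_n)<1$ implies $\xi_n<\Theta(\xi_n)+2$, so we would have $w_n<2$. The run is therefore infinite. Since $u\le1$, a halting run gives $F_\Sc[\varphi](x_a)=1$.

\medskip\emph{Step 5. Other values of $k$ and $d$.} We replace $\varphi$ by the maximum of $\varphi(x_1,\dots,x_{15})$ and the functions $\min\{1,|x_i|\}$ for $15<i\le k+1$, and we complete $x_a$ by zeros. In Step 3 we use the set $\Gamma\times\{0\}^{k-14}\times\R^{d-k-1}$. The resulting function $u$ does not depend on the last $d-k-1$ variables, so it still belongs to $\Ac_\Sc$. In Step 4 we use the sign $+1$ for $15<i\le k+1$ and the sign $0$ for $i>k+1$. The new moving coordinates stay in $(-1,1)$, so the argument is unchanged.

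\medskip\emph{Step 6. From the facelift to the price.} Let $\bar v$ be the value function for the set $\Sc$ and the payoff $\varphi$. For an integer $\Lambda\ge1$ put $g=\varphi(\cdot/\Lambda)$. Since $\Sc$ is a cone, parabolic scaling preserves admissibility. By Proposition \ref{prop-v}(ii), the value function for $\Sc$ and $g$ is
\[
v_\Sc(t,x)=\bar v\big(1-(1-t)/\Lambda^2,\ x/\Lambda\big).
\]
By Proposition \ref{prop-v}(i), we can fix $\Lambda$ so large that $v_\Sc$ is $1$-Lipschitz in $x$ and
\[
|v_\Sc(0,\Lambda x)-F_\Sc[\varphi](x)|\le1/8\qquad\text{for all }x.
\]
Then $v_\Sc$ is admissible for $\Cc$, so $v_\Cc=v_\Sc$. Thus $v_\Cc(0,\Lambda x_a)$ is at least $7/8$ if the run halts, and at most $1/8$ otherwise. An approximation within $1/3$ would decide which case holds. This contradicts the choice of the machine.
\end{proof}

\begin{Remark}
In this example the penalized values $v_n(0,x)$ are computable and increase to $v_\Cc(0,x)$. So no computable function of $x\in\Z^d$ bounds the penalization level needed to reach an error of $1/4$.
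\end{Remark}

\appendix
\section{A comparison estimate for parabolic semi-linear PDEs}

The estimate below is classical. We include it because we need its constant to be independent of $n$ and $\Cc$. Suppose that symmetric matrices $A_1,A_2$ and numbers $\lambda,\beta'\ge0$ satisfy
\begin{equation}\label{matrix}
\begin{pmatrix}A_1&0\\0&-A_2\end{pmatrix}\le\lambda\begin{pmatrix}I&-I\\-I&I\end{pmatrix}+\beta'\begin{pmatrix}I&0\\0&I\end{pmatrix}.
\end{equation}
We test this inequality on the pairs of columns of $\sigma(t,x)$ and $\sigma(s,y)$. With $\varrho=|x-y|+|t-s|^{1/2}$, our assumptions give
\begin{multline}\label{structure}
\Hc(t,x,u,p',A_1)-\Hc(s,y,w,p,A_2)\\
\le N\big(\lambda\varrho^2+(1+|p|)\varrho+|p-p'|+\beta'\big)+L|u-w|.
\end{multline}

\begin{Proposition}\label{prop-app}
There is $\Lambda=\Lambda(L,T,d)$ with the following property. Let $n\ge0$, and let $u,w$ be bounded and continuous on $[t_0,t_1]\times\R^d$. Suppose that $u$ is a subsolution and $w$ a supersolution of \eqref{En} on $[t_0,t_1)\times\R^d$, and that $u(t_1,x)-w(t_1,y)\le\ell|x-y|$ for all $x,y$. Then
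\[
u(t,x)-w(t,y)\le\ell(t)|x-y|,\qquad\text{where }1+\ell(t)=(1+\ell)e^{\Lambda(t_1-t)}.
\]
\end{Proposition}

\begin{proof}
We may assume $\ell>0$. For $\eta,\beta>0$ put $\vartheta=(|x-y|^2+\eta^2)^{1/2}$ and
\[
A=\sup_{t\in(t_0,t_1],\ x,y\in\R^d}\Big\{\frac{u(t,x)-w(t,y)-\ell(t)\vartheta}{e(t)}-\beta\jx x-\frac\beta{t-t_0}\Big\}.
\]
If $A>0$, the supremum is attained at a point with $t_0<t<t_1$. At this point $u-w=\ell(t)\vartheta+\bar A$, where
\[
\bar A=e(t)\Big(A+\beta\jx x+\frac\beta{t-t_0}\Big)\ge A.
\]
By \cite[Theorem 8.3]{CIL}, there are limiting parabolic jets of $u$ and $w$ whose gradients satisfy $|p|\le\ell(t)$ and $|p-p'|\le N\beta$. Their matrices satisfy \eqref{matrix} with $\lambda=\ell(t)/\vartheta$ and $\beta'=N\beta$. The two penalty terms differ by at most $Nn\beta$. We subtract the viscosity inequalities and use \eqref{structure}:
\[
\Lambda(1+\ell(t))\vartheta+(L+1)\bar A\le N(1+\ell(t))\vartheta+L\bar A+N(1+n)\beta.
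\]
Here $N$ does not depend on $\Lambda$. With $\Lambda=N$ we get $A\le N(1+n)\beta$. We let $\beta\to0$ and then $\eta\to0$. This proves the claim for $t>t_0$, and for $t=t_0$ by continuity.
\end{proof}

\end{document}
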